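# Off-Policy Evaluation for Large Action Spaces via Confounded Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Action embeddings make off-policy evaluation (OPE) feasible in large action spaces. If an embedding with $m$ values screens off the action from the reward, the marginalized IPS (MIPS) estimator reaches error $\epsilon$ from $m/\epsilon^2$ suitably logged records, however many actions there are. Screening off, however, asks for more than the absence of a direct effect. It generally fails when the randomness of the embedding also affects the reward. We ask what an embedding is worth in that case. In general it is worth nothing, even for $m=2$. If the embedding maximizes scores perturbed by independent shocks, as in a softmax model, we show that the number of actions again drops out. The worst-case sample complexity is then $(2+m/\ell)^{\Theta(\ell)}$, where $\ell=\log_2(1/\epsilon)$. Our estimator uses signed weights, and we prove that nonnegative weights require exponentially many records in $m$. We also give bounds free of the number of actions for dependent shocks and multi-dimensional embeddings.

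## 1. Introduction

OPE estimates the value of a new policy from the logs of an old one. Inverse propensity score (IPS) weighting needs a log that grows in proportion to the number of actions. Saito & Joachims (2022) avoid this cost by weighting an *embedding* of the action. Their MIPS estimator is unbiased when the action and the reward are independent given the context and the embedding, a condition they call *no direct effect*. A distinctive feature of their framework is that embeddings may be stochastic. They give the example of a price set by a background algorithm, and their synthetic experiments draw embeddings from softmax distributions.

Such an embedding often looks random only because some of its inputs were not logged. A pricing algorithm may react to a demand signal that also predicts purchases. A user who picks an item from a slate follows a private taste that also determines satisfaction. The action may still act *only* through the embedding, but the embedding and the reward now have a hidden common cause, and MIPS is biased. This leaves a basic question, which to our knowledge has not been studied. *Does an embedding that carries the whole effect of the action still remove the cost of a large action space when it is confounded with the reward?*

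We show that the answer depends on how the embedding is generated. For a general mechanism, nothing improves on IPS by more than a constant factor. For random utility mechanisms, which include the softmax, the dependence on the number of actions disappears, even though the reward may depend arbitrarily on all hidden variables. With independent shocks, we determine the sample complexity up to a constant in the exponent, for every embedding size $m$ and every accuracy $\epsilon\le1/16$. For $\epsilon\ge 1/m$, confounding raises it from $m/\epsilon^2$ to $m^{\Theta(\log(1/\epsilon))}$. No redefinition of the embedding lets MIPS reach this bound, because negative weights are necessary.

## 2. Off-Policy Evaluation

We use the contextual bandit notation of Saito & Joachims (2022) and defer related work to Appendix A. The log consists of $n$ independent records $(x_i,a_i,e_i,r_i)$. The context $x$ follows an unknown distribution $p(x)$. The action $a$ is drawn from a finite set $\mathcal A$ by the logging policy $\pi_0(a|x)$. The embedding $e\sim p(e|x,a)$ lies in a set $\mathcal E$ of size $m\ge2$, and the reward $r$ lies in $[0,1]$. We take the context space to be countable to avoid questions of measurability. No bound depends on its size.

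The goal is to estimate the expected reward $V(\pi)$ of a target policy $\pi$ with small mean squared error (MSE). With uniform logging, IPS has MSE at most $|\mathcal A|/n$ for every target. The MIPS estimator is
$$
\hat V_{\rm MIPS}=\frac1n\sum_{i=1}^n w(x_i,e_i)\,r_i,\qquad w(x,e)=\frac{\sum_a\pi(a|x)p(e|x,a)}{\sum_a\pi_0(a|x)p(e|x,a)} .
$$
Suppose that $a\perp r\mid x,e$. Let the logging policy pick $e$ uniformly and play an action that maximizes $p(e|x,a)$. Then $w(x,e)\le m$, so MIPS has MSE at most $m/n$ for every target. This is our benchmark.

Throughout, $0<\epsilon\le1/16$ and $\ell:=\log_2(1/\epsilon)$. The letter $C$ denotes absolute constants.

## 3. The Shock-Balanced IPS Estimator

We keep the causal content of "no direct effect" and drop the conditional independence.

**Assumption 3.1.** (Confounded Mediation) Each record has an unlogged variable $u\sim p(u|x)$, independent of $a$ given $x$. The embedding is $e=f(x,a,u)$, and the reward is drawn from $p(r|x,e,u)$.

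We call the pair $\mathcal M=(f,p(u|x))$ the *mechanism* and treat it as known, just as the benchmark treats $p(e|x,a)$ as known. The mean reward $g(x,e,u)\in[0,1]$ is unknown and unrestricted. IPS remains unbiased under common support.

Table 1 shows that MIPS does not. An action is a slate of items, and the user consumes the offered item $e$ with the highest taste $u_e$. The tastes are i.i.d. and continuous. The reward is 1 if the consumed item is the user's favorite and 0 otherwise. Both policies make $e$ uniform, so $w\equiv1$ and MIPS converges to $0.55$. The true value is $1$.

*Table 1. A toy example in which the slate affects the reward only through the consumed item.*

| slate $a$ | $\pi_0(a)$ | $\pi(a)$ | $p(e=1\mid a)$ | expected reward |
|---|---|---|---|---|
| $\{1\}$ | 0.45 | 0 | 1 | 0.5 |
| $\{2\}$ | 0.45 | 0 | 0 | 0.5 |
| $\{1,2\}$ | 0.10 | 1 | 0.5 | 1 |

Let $N(\mathcal M,\epsilon)$ be the least $n$ for which some logging policy and some estimator have MSE at most $\epsilon^2$ for all targets, context distributions and reward distributions. The logging policy is fixed before the target is revealed. Assumption 3.1 alone gives no gain over IPS.

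**Proposition 3.2.** For every $\mathcal A$, there is a mechanism with $m=2$ and $p(e|x,a)\equiv1/2$ such that $N(\mathcal M,\epsilon)>|\mathcal A|/(128\epsilon^2)$. See Appendix B.1 for the proof.

In that mechanism, every action has its own hidden variable. In standard models of choice, the hidden variables belong to the embedding values and are shared by all actions.

**Assumption 3.3.** (Random Utility) The hidden variable is a vector of *shocks* $u\in\mathbb R^m$, and
$$f(x,a,u)=\arg\max_{e\in\mathcal E}\,\{v_e(x,a)+u_e\}.$$
The scores $v_e(x,a)\in[-\infty,\infty)$ are arbitrary, with at least one finite for each $(x,a)$. Ties are broken in a fixed order.

We say that the mechanism has *independent shocks* if, given $x$, the $u_e$ are independent with continuous distribution functions. Gumbel shocks give the softmax model, with $v_e=\log p(e|x,a)$. In that model, knowing $p(e|x,a)$ is the same as knowing the mechanism.

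If $u$ were logged, we could apply MIPS to the pair $(e,u)$. Since it is not, we look for weights $\omega(a,e)$ that approximately reproduce the target's joint distribution of $(e,u)$. Fix $x$, let $\phi_{a,e}(u):=\mathbb I\{f(x,a,u)=e\}$, and define
$$
B_x(\omega):=\sum_{e}\mathbb E_{p(u|x)}\Big|\sum_a\big(\pi_0(a|x)\,\omega(a,e)-\pi(a|x)\big)\phi_{a,e}(u)\Big|,
$$
$$
S_x(\omega):=\sum_{a,e}\pi_0(a|x)\,p(e|x,a)\,\omega(a,e)^2,\qquad
J_x(\pi,\pi_0):=\min_{\omega}\Big\{B_x(\omega)^2+\frac{S_x(\omega)}n\Big\}.
$$
This is a convex program over real weights of either sign. With $\omega_x$ a minimizer, the *shock-balanced IPS* (SB-IPS) estimator is
$$
\hat V_{\rm SB}:=\frac1n\sum_{i=1}^n\omega_{x_i}(a_i,e_i)\,r_i .
$$
Choosing weights by balance is an established idea (Kallus, 2018; Bennett & Kallus, 2019). Our task is to find out how small $J_x$ can be for an arbitrary action set.

### 3.1. Theoretical Analysis

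We first reduce the problem to one quantity. Write $J_x(b,\tau)$ for the value of the program when the target plays action $b$ and the logging distribution is $\tau$. Let
$$\bar J:=\sup_x\,\sup_\tau\,\sum_b\tau(b)\,J_x(b,\tau).$$

**Proposition 3.4.** Under Assumption 3.1, the following hold.

(i) There is a logging policy under which SB-IPS has MSE at most $\bar J$ for every target.

(ii) Suppose that the mechanism and $\pi_0$ do not depend on $x$, and that $\mathbb E_{p(x)}[\pi(a|x)]\le\kappa\,\pi_0(a)$ for all $a$. Then SB-IPS has MSE at most $\kappa\bar J$.

See Appendix B.2 for the proof.

Part (ii) needs no special logging design. It covers uniform logging with a deterministic, personalized target that spreads its traffic over the catalog. In that case $\kappa$ is a constant, while the IPS weights reach $|\mathcal A|$.

**Theorem 3.5.** (MSE of SB-IPS) Under Assumptions 3.1 and 3.3 with independent shocks, for every integer $k\ge1$ and every $\gamma\in(0,1/20]$,
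$$
\bar J\;\le\;\frac{324}{\gamma^2}\,2^{-(1-6\gamma)k}\;+\;\frac{m^5\,(C_\gamma\,\Lambda\log_2\Lambda)^k}{n},\qquad \Lambda:=2+\frac mk,
$$
where $C_\gamma$ depends only on $\gamma$. See Appendix B.3 for the proof.

The bound involves neither $|\mathcal A|$, nor the scores, nor the shock distributions. The parameter $k$ controls a bias-variance trade-off. Roughly, the weights balance all interactions among up to $k$ of the shocks that compete with the realized embedding. The first term is the bias from higher interactions. The second term counts the balanced interactions. The next theorem shows that these interactions are a real obstacle.

**Theorem 3.6.** (Lower Bound for Softmax Embeddings) Let $s$ be an integer with $1\le s\le\min\{m,\ell-2\}$. There is a softmax mechanism with $|\mathcal A|=\binom ms$ such that
$$N(\mathcal M,\epsilon)>\frac{1}{128\,\epsilon^2}\binom ms .$$
This remains true if the logging policy adapts to past records. See Appendix B.4 for the proof.

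Here the actions are all slates of $s$ items, and IPS is optimal up to a constant although $|\mathcal A|$ may far exceed $m$.

Together, the two theorems give our main result. Let $N^*(m,\epsilon)$ be the supremum of $N(\mathcal M,\epsilon)$ over all mechanisms with independent shocks, $m$ embedding values and any number of actions.

**Theorem 3.7.** (Sample Complexity) For all $m\ge2$ and $\epsilon\le1/16$,
$$
\Big(2+\frac m\ell\Big)^{\ell/8}\;\le\;N^*(m,\epsilon)\;\le\;\Big(2+\frac m\ell\Big)^{C\ell}.
$$
Moreover, as $\epsilon\to0$,
$$
\ell-3\;\le\;\liminf_{m\to\infty}\frac{\log N^*}{\log m}\;\le\;\limsup_{m\to\infty}\frac{\log N^*}{\log m}\;\le\;(2+o(1))\,\ell .
$$
See Appendix B.5 for the proof.

The complexity is thus polynomial in $m$ at any fixed accuracy, and polynomial in $1/\epsilon$ for any fixed $m$, but it is not polynomial in both. For large $m$, each bit of accuracy costs on average a factor between roughly $m$ and $m^2$. Without confounding, it costs a factor of four.

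### 3.2. The Need for Negative Weights

One might hope to repair MIPS by enriching the embedding, dropping dimensions, clustering the actions or clipping the weights. When these choices are made without the rewards, they all fall under the next theorem.

**Theorem 3.8.** (Nonnegative Weights) There is a softmax mechanism with $|\mathcal A|=\lfloor \exp(m/64)\rfloor$ that has the following property. Let $\hat V=\sum_i\omega_ir_i$, where the $\omega_i\ge0$ may depend on the policies, on all logged actions and embeddings, and on independent randomness. If $1\le n\le|\mathcal A|/2$, then for every logging policy some target and reward give MSE at least $1/260$. See Appendix B.6 for the proof.

At accuracy $\epsilon=1/17$, signed weights need polynomially many records in $m$, and nonnegative weights need exponentially many.

### 3.3. Dependent Shocks and Multi-Dimensional Embeddings

Finally, we drop independence. We also allow embeddings $\mathcal E=\mathcal E_1\times\dots\times\mathcal E_{d_e}$ in which each dimension is generated as in Assumption 3.3, from its own scores and shocks. Let $c:=\sum_k(|\mathcal E_k|-1)\le m-1$.

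**Theorem 3.9.** (Dependent Shocks) For any joint distribution of the shocks and any number of actions,
$$
N(\mathcal M,\epsilon)\le\min\Big\{\frac{m^3}{\epsilon^4}\Big(C\log\frac m\epsilon\Big)^{2c},\ \exp\Big(C\,c^{1/3}\log^2\frac m\epsilon\Big)\Big\}.
$$
See Appendix B.7 for the proof.

The first bound favors embeddings with many small dimensions, such as those in the experiments of Saito & Joachims (2022). If each dimension has boundedly many values, then $c=O(\log m)$, and accuracy $1/m$ costs $m^{O(\log\log m)}$ records. A single softmax over the same $m$ values can cost $m^{\Theta(\log m)}$. The second bound shows that no dependence among the shocks makes the cost exponential in $m$ at this accuracy.

## 4. Conclusion and Future Work

We studied embeddings that mediate the whole effect of the action but are confounded with the reward. Their value depends on how the embeddings of different actions are coupled, which $p(e|x,a)$ does not reveal. Under random utility with independent shocks, they replace the number of actions by a quasi-polynomial function of $m$ and $1/\epsilon$, and this is tight up to a constant in the exponent.

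Several questions remain open. The leading constant in the exponent of Theorem 3.7 is determined only up to a factor of two. For dependent shocks, we have no lower bound beyond Theorem 3.6. Our upper bounds require a known mechanism, and it would be useful to weaken this. Finally, the worst-case constants are large, and we have not evaluated SB-IPS empirically.

## References

- Babai, L., Frankl, P., and Simon, J. Complexity classes in communication complexity theory. *FOCS*, 1986.
- Bennett, A. and Kallus, N. Policy evaluation with latent confounders via optimal balance. *NeurIPS*, 2019.
- Blais, E., O'Donnell, R., and Wimmer, K. Polynomial regression under arbitrary product distributions. *Machine Learning*, 2010.
- Bungartz, H.-J. and Griebel, M. Sparse grids. *Acta Numerica*, 2004.
- Chandak, K., Liu, V., and Lee, H. Context-action embedding learning for off-policy evaluation in contextual bandits. arXiv:2509.00648, 2025.
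- Cief, M. et al. Learning action embeddings for off-policy evaluation. arXiv:2305.03954, 2023.
- Dahl, G. Mobility and the return to education: Testing a Roy model with multiple markets. *Econometrica*, 2002.
- Diakonikolas, I., Kane, D., and Ren, L. Faster algorithms for agnostically learning disjunctions and their implications. *COLT*, 2025.
- Feldman, V. A complete characterization of statistical query learning with applications to evolvability. *JCSS*, 2012.
- Heckman, J. and Vytlacil, E. Structural equations, treatment effects, and econometric policy evaluation. *Econometrica*, 2005.
- Kallus, N. Balanced policy evaluation and learning. *NeurIPS*, 2018.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian J. Math.*, 1960.
- Klivans, A. and Servedio, R. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *JCSS*, 2004.
- Lee, J., Arbour, D., and Theocharous, G. Off-policy evaluation in embedded spaces. arXiv:2203.02807, 2022.
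- Lee, S. and Salanié, B. Identifying effects of multivalued treatments. *Econometrica*, 2018.
- Mogstad, M., Santos, A., and Torgovitsky, A. Using instrumental variables for inference about policy relevant treatment parameters. *Econometrica*, 2018.
- Oberst, M. and Sontag, D. Counterfactual off-policy evaluation with Gumbel-max structural causal models. *ICML*, 2019.
- Robins, J. and Greenland, S. Identifiability and exchangeability for direct and indirect effects. *Epidemiology*, 1992.
- Sachdeva, N. et al. Off-policy evaluation for large action spaces via policy convolution. arXiv:2310.15433, 2023.
- Saito, Y. and Joachims, T. Off-policy evaluation for large action spaces via embeddings. *ICML*, 2022.
- Saito, Y., Ren, Q., and Joachims, T. Off-policy evaluation for large action spaces via conjunct effect modeling. *ICML*, 2023.
- Shimizu, T. and Forastiere, L. Doubly robust estimator for off-policy evaluation with large action spaces. arXiv:2308.03443, 2023.
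- Sion, M. On general minimax theorems. *Pacific J. Math.*, 1958.
- Vakili, S., Khezeli, K., and Picheny, V. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
- Xu, Y., Zhu, J., Shi, C., Luo, S., and Song, R. An instrumental variable approach to confounded off-policy evaluation. *ICML*, 2023.

## A. Related Work

**Off-Policy Evaluation with Embeddings:** Saito & Joachims (2022) and Lee et al. (2022) introduced weighting on embeddings under the condition $a\perp r\mid x,e$. Later work corrects violations with a reward model (Saito et al., 2023; Shimizu & Forastiere, 2023), smooths over similar actions (Sachdeva et al., 2023), or learns the embedding (Cief et al., 2023; Chandak et al., 2025). These methods have small bias when the reward model or the representation is accurate. We know of no guarantee for them under Assumption 3.1 that is free of $|\mathcal A|$. Work on confounded OPE, such as Xu et al. (2023), concerns hidden variables that influence the *action*, whereas our actions are randomized. The closest estimator to ours is that of Bennett & Kallus (2019), who balance latent confounders of the action using a known latent variable model.

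**Mediation and Instrumental Variables:** The bias from conditioning on a confounded mediator is classical (Robins & Greenland, 1992). Under Assumption 3.1, the action is an instrument for the embedding, and $V(\pi)$ is a policy-relevant parameter in the sense of Heckman & Vytlacil (2005). Mogstad et al. (2018) bound such parameters for binary treatments by treating them as linear functionals of an unknown response, as we do. Lee & Salanié (2018) identify effects of multivalued treatments by differentiating in continuous instruments. Dahl (2002) avoids the dimensionality of multinomial selection by assuming that a few choice probabilities are sufficient. We allow an arbitrary finite set of instrument values and arbitrary bounded responses, and we determine the sample complexity. Oberst & Sontag (2019) use the Gumbel coupling to define counterfactual trajectories.

**Approximation and Learning Theory:** Several ingredients of our proofs come from this literature.

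- The exponent $\log(1/\epsilon)$ appears in agnostic learning of conjunctions, through low-degree approximation (Blais et al., 2010) and correlation with parities (Feldman, 2012).
- The truncated Haar expansion is a sparse grid construction (Bungartz & Griebel, 2004).
- Passing from low-dimensional approximation to a sampling design follows the spirit of Kiefer & Wolfowitz (1960) and Vakili et al. (2021).
- The second bound of Theorem 3.9 combines the sampling idea of Babai et al. (1986) with Chebyshev approximation. The exponent $1/3$ arises from a similar balance in Klivans & Servedio (2004) and Diakonikolas et al. (2025).

An additional difficulty here is that the errors of $m$ embedding values add up. Approximating each to accuracy $\epsilon/m$ would put $\log(m/\epsilon)$ in the exponent. The envelopes in Appendix B.3 remove this loss.

## B. Proofs

### B.1. Proof of Proposition 3.2

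We begin with a standard two-point argument, which is also used for Theorem 3.6.

**Lemma B.1.** Consider a single context. Suppose that for each $b\in\mathcal A$ there is a function $g_b(e,u)\in[0,1]$ with
$$\mathbb E[g_b(e,u)\mid a,e]=\tfrac12+4\epsilon\,\mathbb I\{a=b\}.$$
If $n\le|\mathcal A|/(128\epsilon^2)$, then every adaptive logging rule and every estimator have worst-case MSE at least $2\epsilon^2$.

*Proof.* Use Bernoulli rewards. Let $P_0$ and $P_b$ be the laws of the log under $g\equiv1/2$ and under $g_b$. Some action $b$ is played at most $n/|\mathcal A|$ times in expectation under $P_0$. Take it as the target. The law of $(e,r)$ given $a$ differs between the two models only for $a=b$. By the chain rule,
$$
\mathrm{KL}(P_0\|P_b)\le\frac n{|\mathcal A|}\cdot\frac12\log\frac1{1-64\epsilon^2}\le\frac{64\epsilon^2n}{|\mathcal A|}\le\frac12 .
$$
By Pinsker's inequality, the measure $\min(P_0,P_b)$ has mass at least $1/2$. The two policy values differ by $4\epsilon$, so the two squared errors of any estimate have average at least $4\epsilon^2$. Integrating against $\min(P_0,P_b)$ proves the lemma. ∎

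For the proposition, let $u$ be uniform on $\{-1,1\}^{\mathcal A}$, let $f(a,u)=u_a$, and let $g_b(e,u)=\frac12+4\epsilon\,e\,u_b$. If $a=b$, then $eu_b=1$. Otherwise $u_b$ has mean zero and is independent of $e$. Lemma B.1 applies. ∎

### B.2. Proof of Proposition 3.4

By Assumption 3.1, the bias of $\omega_x(a,e)\,r$ in context $x$ is
$$
\sum_e\mathbb E_{p(u|x)}\Big[g(x,e,u)\sum_a\big(\pi_0(a|x)\omega_x(a,e)-\pi(a|x)\big)\phi_{a,e}(u)\Big].
$$
Its absolute value is at most $B_x(\omega_x)$. The variance of $\hat V_{\rm SB}$ is at most $\mathbb E_{p(x)}[S_x(\omega_x)]/n$. The objective defining $J_x$ is jointly convex in $(\pi,\omega)$. Hence, by Jensen's inequality,
$$
\mathrm{MSE}(\hat V_{\rm SB})\le\mathbb E_{p(x)}[J_x(\pi,\pi_0)]\le\mathbb E_{p(x)}\Big[\sum_b\pi(b|x)J_x(b,\pi_0)\Big].\tag{1}
$$
Part (ii) follows, because there $J_x(b,\pi_0)$ does not depend on $x$.

For part (i), fix $x$ and a logging distribution $\nu$. Substitute $\zeta(a,e)=\nu(a)\omega(a,e)$ on the pairs with $p(e|x,a)>0$. Then $B_x$ depends only on $\zeta$, and $S_x=\sum p(e|x,a)\zeta(a,e)^2/\nu(a)$. Here $0/0=0$, and a positive number divided by $0$ is $+\infty$.

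The objective is jointly convex and lower semicontinuous in $(\zeta,\nu)$, and its sublevel sets are compact. So $\nu\mapsto J_x(b,\nu)$ is convex and lower semicontinuous. It is at most 1, as $\zeta=0$ shows. The function $\sum_b\tau(b)J_x(b,\nu)$ is linear in $\tau$, and both variables range over a simplex. The minimax theorem of Sion (1958) therefore gives
$$
\min_\nu\max_bJ_x(b,\nu)=\max_\tau\min_\nu\sum_b\tau(b)J_x(b,\nu)\le\bar J,
$$
where the last step takes $\nu=\tau$. Use the minimizing $\nu$ in each context and apply (1). ∎

### B.3. Proof of Theorem 3.5

Fix $x$ and omit it from the notation. For a function $\Psi(u)\le1$ that is bounded below by a positive constant, write $\|h\|_\Psi^2:=\mathbb E[h^2/\Psi]$. By the Cauchy–Schwarz inequality,
$$\mathbb E|h|\le(\mathbb E\Psi)^{1/2}\,\|h\|_\Psi .\tag{2}$$
The following lemma turns approximations of the functions $\phi_{a,e}$ into weights.

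**Lemma B.2.** Assign to each pair $(a,e)$ such a function $\Psi_{a,e}$, with $\sum_e\mathbb E\Psi_{a,e}\le W$ for every $a$. For each $e$, group together the actions with the same $\Psi_{a,e}$. Suppose that there are at most $\Gamma$ groups in total over all $e$. Suppose also that for every group $(e,\Psi)$ and every distribution on it, some subspace $H$ of dimension at most $D$ satisfies
$$\mathbb E_a\Big[\min_{h\in H}\|\phi_{a,e}-h\|_\Psi^2\Big]\le\delta^2\,\mathbb E\Psi .$$
Then $\sum_b\tau(b)J(b,\tau)\le\delta^2W^2+\Gamma D/n$ for every $\tau$.

*Proof.* Discard the actions with $\tau(a)=0$. Take a group $G$ with label $(e,\Psi)$, and let $\tau_G=\tau(\cdot\mid G)$. Let $H$ be the subspace for $\tau_G$, with orthogonal projection $P_H$.

The coordinates of $P_H\phi_{a,e}$, viewed as functions of $a$, span a subspace of $L^2(\tau_G)$ of dimension at most $D$. Let $(\psi_i)$ be an orthonormal basis of that subspace, and put $\Pi(b,a)=\sum_i\psi_i(b)\psi_i(a)$. Then
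$$\sum_{a,b\in G}\tau_G(a)\tau_G(b)\,\Pi(b,a)^2\le D.\tag{3}$$

Consider families $(h_a)_{a\in G}$ with squared norm $\sum_a\tau_G(a)\|h_a\|_\Psi^2$. The map $(h_a)_a\mapsto\big(\sum_a\tau_G(a)\Pi(b,a)h_a\big)_b$ is an orthogonal projection on this space, and it fixes $(P_H\phi_{a,e})_a$. So the residuals $R_{b,e}:=\phi_{b,e}-\sum_a\tau_G(a)\Pi(b,a)\phi_{a,e}$ satisfy
$$\sum_{b\in G}\tau_G(b)\|R_{b,e}\|_\Psi^2\le\sum_{b\in G}\tau_G(b)\|\phi_{b,e}-P_H\phi_{b,e}\|_\Psi^2\le\delta^2\,\mathbb E\Psi .\tag{4}$$

For the target $b$, define $\omega_b(a,e)=\mathbb I\{a\in G\}\,\Pi(b,a)/\tau(G)$, where $G$ is the group of $(b,e)$. Summing (3) over the groups gives $\sum_b\tau(b)S(\omega_b)\le\Gamma D$. By (2) and the Cauchy–Schwarz inequality,
$$B(\omega_b)^2=\Big(\sum_e\mathbb E|R_{b,e}|\Big)^2\le W\sum_e\|R_{b,e}\|^2_{\Psi_{b,e}} .$$
By (4), the average of the right side over $b\sim\tau$ is at most $\delta^2W^2$. ∎

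We now verify the conditions of the lemma in five steps.

**Step 1: Quantile coordinates.** Let $F_j$ be the distribution function of $u_j$. The variables $\xi_j=1-F_j(u_j)$ are independent and uniform. Fix $a$, and let $\beta_j(y)=\Pr(v_j(a)+u_j>y)$. For $e$ with a finite score and $t\in(0,1)$, put $y_e(t)=v_e(a)+F_e^{-1}(1-t)$ and
$$
\varphi(t,\xi_{-e})=\prod_{j\ne e}\mathbb I\{\xi_j>\beta_j(y_e(t))\},\qquad
\theta_{a,e}(t)=\exp\Big(-\gamma\sum_{j\ne e}\beta_j(y_e(t))\Big).
$$
Set both to zero if $t=1$ or $v_e(a)=-\infty$. Both are nonincreasing in $t$, and $\phi_{a,e}=\varphi(\xi_e,\xi_{-e})$ almost surely.

Let $\mu$ be the sum of the laws of $v_j(a)+u_j$ over all $j$ with finite scores. Let $b(y)=\mu((y,\infty))=\sum_j\beta_j(y)$. Since $\mu$ has no atoms, $b$ maps it to Lebesgue measure on $[0,\mu(\mathbb R)]$. Also $\sum_{j\neq e}\beta_j\ge b-1$. Therefore
$$
\sum_e\int_0^1\theta_{a,e}(t)\,dt\le\int\exp\big(-\gamma(b(y)-1)\big)\,d\mu(y)\le\frac{\exp(\gamma)}\gamma\le\frac2\gamma .\tag{5}
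$$

**Step 2: Envelopes.** Let $L=\lceil\log_2m\rceil$. We define $\Psi_{a,e}$ as a function of $\xi_e$. On $(0,2^{-L}]$ it equals 1. On $(2^{-i},2^{-i+1}]$, for $1\le i\le L$, it equals the smallest number in $\{1,\frac12,\dots,2^{-L}\}$ that is at least $\theta_{a,e}(2^{-i})$. Then $\Psi_{a,e}\ge\max\{\theta_{a,e},2^{-L}\}$. By monotonicity of $\theta_{a,e}$,
$$
\mathbb E\Psi_{a,e}\le2\cdot2^{-L}+2\sum_{i=1}^L2^{-i}\theta_{a,e}(2^{-i})\le\frac2m+4\int_0^1\theta_{a,e}(t)\,dt .
$$
By (5), we may take $W=9/\gamma$. Each envelope is a monotone sequence of length $L$ with $L+1$ possible values. There are $\binom{2L}L\le4m^2$ such sequences, so $\Gamma\le4m^3$.

**Step 3: A weighted Haar expansion.** Put $\rho=2-4\gamma$ and $\beta_0=k/m$. Consider the orthonormal Haar basis of $L^2[0,1]$. Give the constant function weight 1. Give the Haar function of the interval $I=(i2^{-h},(i+1)2^{-h}]$ the weight
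$$\lambda_I=\rho+\gamma\sqrt{i+\beta_02^h}.$$

Expand $\mathbb I\{\xi>\beta\}$ in this basis. The constant coefficient is $1-\beta$, and the other squared coefficients sum to $\beta(1-\beta)$. At level $h$, only the interval containing $\beta$ contributes. It has $i\le\beta2^h$, and its squared coefficient is at most $\min\{\beta^22^h,2^{-h}/4\}$.

With $z_h=(\beta+\beta_0)2^h$, the square-root parts of the weights therefore contribute at most
$$
\gamma(\beta+\beta_0)\sum_h\min\{z_h^{3/2},\,z_h^{-1/2}/4\}\le2\gamma(\beta+\beta_0).
$$
Here the terms with $z_h\le1/2$ sum to less than $0.55$, and the others to less than $1.21$. Since $\rho\ge1$, the weighted sum of all squared coefficients is at most
$$
(1-\beta)^2+\rho\beta(1-\beta)+2\gamma(\beta+\beta_0)\le1-2\gamma\beta+2\gamma\beta_0\le\exp(2\gamma\beta_0-2\gamma\beta).
$$

Now use the tensor product basis in the variables $\xi_{-e}$, with product weights. For fixed $t$, the function $\varphi(t,\cdot)$ is a product, so its weighted sum is at most $\exp(2\gamma k)\,\theta_{a,e}(t)^2$. Let $H_0$ be the span of the basis functions with weight at most $\rho^k$. Then
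$$
\operatorname{dist}_{L^2}\big(\varphi(t,\cdot),H_0\big)^2\le\delta_0^2\,\theta_{a,e}(t)^2,\qquad\delta_0^2:=\Big(\frac{\exp(2\gamma)}\rho\Big)^k .\tag{6}
$$
For $\gamma\le1/20$, we have $2^{-k}\le\delta_0^2\le2^{-(1-6\gamma)k}$.

**Step 4: The dimension of $H_0$.** For any $\sigma>0$, we have $\dim H_0\le\rho^{k\sigma}(1+Z)^m$, where $Z=\sum_I\lambda_I^{-\sigma}$. Since $\rho\le2$, for $\sigma\ge8$,
$$
(\lambda_I/\rho)^\sigma\ge(\gamma/2)^8(1+i+\beta_02^h)^4\ge(\gamma/2)^8(1+i)^2(1+\beta_02^h).
$$
Also $\sum_{h\ge0}(1+\beta_02^h)^{-1}\le\log_2\Lambda+3\le4\log_2\Lambda$. Hence $Z\le\rho^{-\sigma}A\log_2\Lambda$, where $A=7(2/\gamma)^8$.

Choose $\sigma$ so that $\rho^\sigma=A\Lambda\log_2\Lambda$. Then $\sigma\ge8$ and $mZ\le m/\Lambda\le k$. It follows that
$$\dim H_0\le(3A\Lambda\log_2\Lambda)^k .$$

**Step 5: The remaining coordinate.** Let $Q=4^L2^k$, and let $t^+$ denote $t$ rounded up to a multiple of $1/Q$. Let $H$ be the span of the products of a function in $H_0$ with the indicator of one of the $Q$ bins of $\xi_e$.

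For fixed $\xi_{-e}$, the monotone indicator $\varphi(t,\xi_{-e})$ differs from $\varphi(t^+,\xi_{-e})$ on at most one bin. Writing $\Psi=\Psi_{a,e}$, we get
$$\|\phi_{a,e}-\varphi(\xi_e^+,\xi_{-e})\|_\Psi^2\le 2^L/Q\le\delta_0^2\,\mathbb E\Psi .$$
Next, apply (6) in each bin and use $\theta_{a,e}(t^+)\le\Psi(t)$. This shows that the squared $\Psi$-distance from $\varphi(\xi_e^+,\xi_{-e})$ to $H$ is also at most $\delta_0^2\,\mathbb E\Psi$.

Lemma B.2 thus applies with $\delta=2\delta_0$, $W=9/\gamma$, $\Gamma\le4m^3$ and $D\le4m^2(6A\Lambda\log_2\Lambda)^k$. This proves the theorem with $C_\gamma=96A$. ∎

### B.4. Proof of Theorem 3.6

Use one context and i.i.d. Gumbel shocks with distribution function $F$. The actions are the $s$-element subsets of $\mathcal E$. Set $v_e(a)=0$ for $e\in a$ and $v_e(a)=-\infty$ otherwise. Let $\chi_j=1$ if $F(u_j)<1/2$ and $\chi_j=-1$ otherwise. Define
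$$
g_b(e,u)=\frac12+2^{s+1}\epsilon\;\mathbb I\{e\in b\}\prod_{j\in b\setminus\{e\}}\chi_j .
$$
This lies in $[0,1]$ because $s\le\ell-2$.

If $a\ne b$, pick $j\in b\setminus a$. The sign $\chi_j$ has mean zero and is independent of $e$ and of the other shocks. Hence $\mathbb E[g_b\mid a,e]=1/2$.

If $a=b$, each $e\in b$ has probability $1/s$. Moreover, $\mathbb E[\chi_j\,\mathbb I\{F(u_j)<y\}]=\min\{y,1-y\}$. Conditioning on $F(u_e)=y$ gives
$$
\mathbb E\Big[\prod_{j\in b\setminus\{e\}}\chi_j\;\Big|\;a=b,\,e\Big]=s\int_0^1\min\{y,1-y\}^{s-1}\,dy=2^{1-s}.
$$
So $\mathbb E[g_b\mid a=b,e]=\frac12+4\epsilon$, and Lemma B.1 applies. ∎

Infinite scores are only a convenience. Replacing them by a sufficiently negative number changes the law of the log and the policy values by arbitrarily little. For estimates clipped to $[0,1]$, the factor two in Lemma B.1 absorbs this change.

### B.5. Proof of Theorem 3.7

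Write $\Lambda_0=2+m/\ell$.

*Lower bounds.* Since $\ell\ge4$, we have $1/(128\epsilon^2)=2^{2\ell-7}\ge2^{\ell/4}$. If $m<2\ell$, Theorem 3.6 with $s=1$ gives $N^*\ge2^{\ell/4}\ge\Lambda_0^{\ell/8}$. If $m\ge2\ell$, take $s=\lfloor\ell-2\rfloor\in[\ell/4,\ell]$. Then
$$N^*\ge2^{\ell/4}(m/s)^s\ge(2m/\ell)^{\ell/4}\ge\Lambda_0^{\ell/4}.$$
The same choice shows that the limit inferior is at least $s\ge\ell-3$.

*Upper bounds.* In Theorem 3.5, take
$$k=\Big\lceil\frac{2\ell+\log_2(648/\gamma^2)}{1-6\gamma}\Big\rceil,\qquad n=\big\lceil2\epsilon^{-2}m^5(C_\gamma\Lambda\log_2\Lambda)^k\big\rceil .$$
Then $\bar J\le\epsilon^2$, so $N^*\le n$ by Proposition 3.4(i).

For $\gamma=1/20$, we have $\ell\le k\le C\ell$ and $\Lambda\le\Lambda_0$. Both $m$ and $1/\epsilon$ are at most $\Lambda_0^\ell$. Hence $n\le\Lambda_0^{C\ell}$.

For general $\gamma$, the limit superior is at most $k+5$. As $\epsilon\to0$, the ratio $(k+5)/\ell$ tends to $2/(1-6\gamma)$, and $\gamma$ may be taken arbitrarily small. ∎

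### B.6. Proof of Theorem 3.8

Let $K=\lfloor\exp(m/64)\rfloor$. We may assume $K\ge2$, since the claim is otherwise vacuous. Draw $K$ independent uniform subsets of $\mathcal E$. For two of them, $a$ and $b$, Hoeffding's inequality gives $\Pr(|b\setminus a|<m/8)\le\exp(-m/32)$. By a union bound, there is a family with $|b\setminus a|\ge m/8$ for all ordered pairs of distinct members. Use these sets as slates, with the scores and shocks of Appendix B.4.

Given $\pi_0$, let the target be an action $b$ with $\pi_0(b)\le1/K$. With probability at least $1/2$, it is absent from the log. Consider two deterministic rewards.

- The first is $r=1$, with value 1.
- The second is $r=\mathbb I\{e\ne f(b,u)\}$, with value 0.

The logged actions and embeddings have the same law under both. For $a\ne b$ and $e\in a$,
$$
\Pr\big(f(b,u)=e\mid f(a,u)=e\big)\le\frac{|a|}{|a\cup b|}\le\frac78 .
$$

Condition on the actions, embeddings and weights, on the event that $b$ is absent. Let $y=\sum_i\omega_i$. Under the first reward, the estimate equals $y$. Under the second, its conditional mean is at least $y/8$, because the weights are nonnegative. The two conditional MSEs therefore sum to at least $(y-1)^2+y^2/64\ge1/65$. Hence one of the unconditional MSEs is at least $1/260$. ∎

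### B.7. Proof of Theorem 3.9

We apply Lemma B.2 with $\Psi\equiv1$, $W=\Gamma=m$ and $\delta=\epsilon/(2m)$. Together with Proposition 3.4(i), it gives $N(\mathcal M,\epsilon)\le\lceil2mD/\epsilon^2\rceil$. It remains to bound $D$. Put $\eta=\delta/3$, and fix $x$ and $e$.

**Reduction to boxes.** The event $\{f(x,a,u)=e\}$ is an intersection of $c$ events $A_{a,1},\dots,A_{a,c}$, one for each comparison with a rival value. For fixed $j$, the events $A_{a,j}$ are nested as $a$ varies, since each bounds the same difference of two shocks. (If $e$ is excluded by an infinite score, take them to be empty.)

Append independent randomness to $u$, which changes none of the quantities in the lemma. The distributional transform then gives uniform variables $\xi_j$, possibly dependent, with $A_{a,j}=\{\xi_j\le\Pr(A_{a,j})\}$ almost surely.

Let $Q$ be the least power of two with $Q\ge c/\eta^2$. Put $y_j=\lceil Q\xi_j\rceil$ and $z_j(a)=\lfloor Q\Pr(A_{a,j})\rfloor$. Then $\phi_{a,e}$ is within $L^2$ distance $\sqrt{c/Q}\le\eta$ of $\mathbb I\{y\le z(a)\}$, where vectors are compared coordinatewise.

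**First bound.** Dyadic boxes in $\{1,\dots,Q\}^c$ come in $M=(1+\log_2Q)^c$ shapes. Each set $\{y\le z\}$ is a disjoint union of at most $M$ dyadic boxes. Discarding those with probability below $\eta^2/M$ costs at most $\eta$ in $L^2$. Boxes of the same shape are disjoint, so at most $M^2/\eta^2$ boxes remain in total. Thus $D\le M^2/\eta^2$, which gives the first bound.

**Second bound.** Fix a distribution $\tau$ of $z$, and let $t=\lceil c^{2/3}\rceil$. For $b\in\{0,\dots,Q\}^c$, define
$$d(z,b)=\#\{j:z_j<b_j\},\qquad Z(y,b)=\{z:z\ge y,\ d(z,b)>t\}.$$
There are at most $(Q+1)^{2c}$ sets $Z(y,b)$. By sampling from $\tau$ and a union bound, some list $\mathcal L$ of $n_0=\lceil2c\log(Q+1)/\eta^2\rceil+1$ points meets every such set of mass at least $\eta^2$.

For each $y$, we construct a vector $b(y)\ge y$ such that $Z(y,b(y))$ misses $\mathcal L$. Start from $b=(Q,\dots,Q)$. While $\mathcal L'=\mathcal L\cap Z(y,b)$ is nonempty, draw $R=\lceil2c/t\rceil$ independent uniform points of $\mathcal L'$. Let $b'$ be the coordinatewise minimum of $b$ and these points. Then $b'\ge y$ and $Z(y,b')\subseteq Z(y,b)$.

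For a further uniform point $z\in\mathcal L'$, exchangeability gives $\mathbb E\,d(z,b')\le c/(R+1)\le t/2$. By Markov's inequality, some choice of the $R$ points leaves at most half of $\mathcal L'$ in $Z(y,b')$. Make that choice and replace $b$ by $b'$.

The process ends within $1+\log_2n_0$ rounds. Hence $\tau(Z(y,b(y)))<\eta^2$ for every $y$, and $b(y)$ takes at most $(n_0+1)^{R(1+\log_2n_0)}$ values.

Let $T_k$ be the Chebyshev polynomial of degree $k$, and put $P(i)=T_k\big(\frac{t+1-i}t\big)/T_k\big(1+\frac1t\big)$. Then $P(0)=1$. Since $T_k(1+1/t)\ge\frac12(1+\sqrt{2/t})^k$, some $k=O(\sqrt t\log(1/\eta))$ gives $|P|\le\eta$ on $[1,t]$. We approximate $\mathbb I\{y\le z\}$ by
$$\mathbb I\{d(z,b(y))\le t\}\cdot P\big(d(z,y)\big).$$

If $d(z,b(y))\le t$, then $d(z,y)\le t$, and the error is at most $\eta$. Otherwise the error is 1 when $z\in Z(y,b(y))$ and 0 when it is not. The mean squared error over independent $z$ and $y$ is therefore at most $2\eta^2$. Together with the rounding, the root mean squared error is at most $(1+\sqrt2)\eta\le\delta$.

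For fixed $z$, the approximation is a linear combination of functions of $y$ of the following form: an indicator $\mathbb I\{b(y)=b\}$ times a product of at most $k$ of the $cQ$ indicators $\mathbb I\{y_j>i\}$, $0\le i<Q$. Consequently,
$$
D\le(n_0+1)^{R(1+\log_2n_0)}(cQ+1)^k\le\exp\Big(C\,c^{1/3}\log^2\frac m\epsilon\Big),
$$
which gives the second bound. ∎
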